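\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf A Short Proof of Monotone Capacity Allocation\\
for Weakly Coupled Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of dividing a limited capacity among the sensors of a
network of linear systems so as to minimize the steady-state error of the
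Kalman--Bucy filter. We assume that each subsystem is observable and has
nondegenerate process noise. Under a further regularity condition, Chen,
Belabbas, and Ba\c{s}ar proved that, for a bounded range of capacities and
sufficiently weak coupling, the problem is strictly convex and its solution is
continuous, nondecreasing, and piecewise continuously differentiable in the
total capacity. We give a short proof of these results that does not need the
regularity condition. Instead of constructing the path of optimal allocations
piece by piece, we compare two arbitrary optimal allocations by means of one
inequality. The proof also shows that strict convexity holds for every coupling
strength at which the network is observable.
\end{abstract}

\section{Introduction}

This paper concerns a network manager who estimates the states of several
interconnected linear systems from samples sent over one shared channel. If the
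capacity of the channel grows and the manager re-optimizes, can a sensor lose
part of its sampling rate? Chen, Belabbas, and Ba\c{s}ar~\cite{CBB} showed that,
in the fast-sampling limit and over a bounded range of capacities, this does not
happen when the coupling is weak enough. Our purpose is to give a simpler proof
of their theorem.

We begin with the model. It consists of $N$ subsystems
\begin{equation}\label{eq:model}
\left\{
\begin{array}{l}
dx_i=\big(A_ix_i+\epsilon\sum_{j\ne i}A_{ij}x_j\big)\,dt+G_i\,dw_i,\\[2pt]
dz_i=\sqrt{r_i}\,c_i^\top x_i\,dt+d\nu_i,
\end{array}\right.
\qquad i=1,\ldots,N,
\end{equation}
where $A_i,A_{ij},G_i\in\R^{n\times n}$, $c_i\in\R^{n\times p}$, and the
$w_i,\nu_i$ are independent standard Brownian motions. The real number $r_i$ is
the rate given to sensor~$i$. Every rate is at least $r_{\min}>0$, and the sum
of the rates is limited. In~\cite{CBB}, system~\eqref{eq:model} arises as the
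limit of a periodically sampled system. Both theorems of that paper are
statements about~\eqref{eq:model}, so we take it as our starting point.

Sensor scheduling goes back at least to Meier, Peschon, and
Dressler~\cite{MPD}. Concerning convexity, Wredenhagen and
B\'elanger~\cite{WB} showed that the solution of the Riccati equation is convex
in the coefficient of its quadratic term. Convex programs for measurement rates
were derived by Mourikis and Roumeliotis~\cite{MR} and by Le Ny, Feron, and
Dahleh~\cite{LFD}. The latter work with the inverse of the error covariance, as
do~\cite[Appendix~C]{CBB} and the present paper.

Monotonicity of an optimizer in its budget has been studied in other fields as
well. In economics, we refer to Quah~\cite{Quah} for conditions based on
supermodularity, and to Christensen~\cite{Chr} for comparative statics under
dominance conditions on a Jacobian. For the lasso, where the cost is quadratic,
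Duan et al.~\cite{Duan} obtain nested supports when the inverse Gram matrix is
diagonally dominant, a condition closely related to the positive cone condition
of~\cite{Efron}. They differentiate along each piece of the solution path.

The only earlier proof that we know of for~\eqref{eq:model} is the one
in~\cite{CBB}, and it too follows the path. It first shows that the inverse of
every principal submatrix of the Hessian is diagonally dominant. It then uses
the inverse function theorem to build a local curve parametrized by the Lagrange
multiplier, checks that this curve is optimal, and reparametrizes it by the
capacity. Finally, it extends the curve to a maximal interval, identifies the
limit at the endpoint, and restarts from there. The strict convexity needed at
the outset is derived from a condition on so-called regular triplets.

Our approach has two steps. In Section~\ref{sec:convex}, we differentiate the
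Riccati equation as in~\cite[Appendix~C]{CBB} and observe that the \emph{trace}
of the second derivative is positive in every direction. Regular triplets are
therefore not needed. In Section~\ref{sec:monotone}, we subtract the optimal
allocations for two capacities and look at the sensor whose rate grew the most.
One inequality then shows that every sensor with the best marginal return at the
smaller capacity gains rate. Continuity, monotonicity, and the finiteness of the
set of breakpoints all follow from it, and no curve has to be constructed.

\noindent{\bf Definitions and notations.}
For $\sigma\ge0$, let
$\Sp[\sigma]:=\{\gamma\in\R^N\mid\gamma_i\ge0,\ \sum_i\gamma_i=\sigma\}$, and
let $\Ch[\sigma]$ be the union of the $\Sp[s]$ for $0\le s\le\sigma$. Both sets
are compact and convex. Inequalities between symmetric matrices are in the
sense of quadratic forms. We write $\|d\|_1:=\sum_k|d_k|$, and $\one$ for a
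vector of ones. The symbols $\partial_i\eta$, $\eta'$, and $\eta''$ stand for
the partial derivatives, gradient, and Hessian of $\eta$ with respect
to~$\gamma$. A pair $(A,c)$ is {\bf observable} if the system $\dot x=Ax$,
$y=c^\top x$ is.

\section{Problem Formulation}\label{sec:problem}

The following is assumed throughout.

\begin{Assumption}\label{asmp}
For every $i$, the pair $(A_i,c_i)$ is observable and the matrix $G_i$ is
invertible.
\end{Assumption}

This is Assumption~1 of~\cite{CBB} with the regularity condition removed.

Let $A$ be the matrix with diagonal blocks $A_i$ and off-diagonal blocks
$\epsilon A_{ij}$. Put $c:=\diag(c_1,\ldots,c_N)$ and
$Q:=\diag(G_1G_1^\top,\ldots,G_NG_N^\top)>0$. Let $C_i$ be the $nN\times nN$
matrix that has $c_ic_i^\top$ as its $i$-th diagonal block and is zero
elsewhere. Observability forces $c_i\neq0$, so $C_1,\ldots,C_N$ are linearly
independent.

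We call $\epsilon$ {\bf admissible} if $(A,c)$ is observable. The value
$\epsilon=0$ is admissible, because a direct sum of observable pairs is
observable. Hence some maximal minor of the observability matrix is a polynomial
in $\epsilon$ that does not vanish at~$0$. It follows that all but finitely many
$\epsilon$ are admissible, including all $\epsilon$ near~$0$.

Write $r_i=r_{\min}+\gamma_i$. The steady-state error covariance of the
Kalman--Bucy filter for~\eqref{eq:model} is the positive definite solution
$\Sigma$ of
\begin{equation}\label{eq:ARE}
A\Sigma+\Sigma A^\top-\Sigma S(\gamma)\Sigma+Q=0,
\qquad S(\gamma):=\sum_{i=1}^N(r_{\min}+\gamma_i)C_i .
\end{equation}
Given the capacity $\sigma\ge0$ that remains after the minimal rates are
assigned, the {\bf allocation problem} is to minimize
\[
\eta(\gamma):=\tr(\Sigma)\qquad\text{over }\gamma\in\Sp[\sigma].
\]

We use two textbook facts from linear systems theory~\cite{Brockett,LR}.
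\begin{enumerate}
\item[F1)] If $(A,b)$ is observable and $Q>0$, then
$A\Sigma+\Sigma A^\top-\Sigma bb^\top\Sigma+Q=0$ has exactly one positive
definite solution.
\item[F2)] Let $\cL(X):=B^\top X+XB$. If $\cL(K)>0$ for some $K>0$, then $-B$ is
Hurwitz, and $\cL$ is a bijection of the space of symmetric matrices, with
$\cL^{-1}(Y)=\int_0^\infty e^{-B^\top t}Ye^{-Bt}\,dt$. In particular,
$\cL(X)\ge0$ implies $X\ge0$.
\end{enumerate}
Multiplying the columns of $c$ by positive numbers preserves observability. So,
by F1, the cost $\eta$ is defined on the open set
\[
\Omega:=\{(\gamma,\epsilon)\mid\gamma_i>-r_{\min}\text{ for all }i,
\text{ and $\epsilon$ is admissible}\}.
\]

\section{Strict Convexity and the Optimal Allocation}\label{sec:convex}

\subsection{On the derivatives of the cost}

The next proposition contains the analysis of the Riccati equation.

\begin{pro}\label{pro:hessian}
The function $\eta$ is smooth on $\Omega$, jointly in $(\gamma,\epsilon)$. At
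every point of $\Omega$, we have $\partial_i\eta<0$ for all $i$, and $\eta''>0$.
\end{pro}

\begin{proof}
In terms of $K:=\Sigma^{-1}$, equation~\eqref{eq:ARE} reads
\begin{equation}\label{eq:info}
A^\top K+KA+KQK=S(\gamma).
\end{equation}
The derivative of the left side with respect to $K$ is $\cL(X)=B^\top X+XB$,
where $B:=A+QK$. Since $\cL(K)=S(\gamma)+KQK>0$, fact F2 applies and $\cL$ is
invertible. The implicit function theorem gives a smooth symmetric solution
of~\eqref{eq:info} for nearby $(\gamma,\epsilon)$. That solution stays positive
definite, so it equals $\Sigma^{-1}$ by F1. Thus $\eta$ is smooth.

Now fix $v\in\R^N$, $v\neq0$, and let a dot denote differentiation with respect
to $\gamma$ in the direction~$v$. From~\eqref{eq:info},
\[
\cL(\dot K)=\sum_iv_iC_i\neq0,\qquad \cL(\ddot K)=-2\dot KQ\dot K\le0 .
\]
Hence $\dot K\neq0$ and, by F2, $\ddot K\le0$. Differentiating $\Sigma=K^{-1}$
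gives
\[
\dot\Sigma=-\Sigma\dot K\Sigma,\qquad
\ddot\Sigma=2(\dot K\Sigma)^\top\Sigma\,(\dot K\Sigma)+\Sigma(-\ddot K)\Sigma .
\]
Both terms of $\ddot\Sigma$ are positive semi-definite, and the first is
nonzero. Therefore $v^\top\eta''v=\tr(\ddot\Sigma)>0$. Finally, if $v$ is the
$i$-th unit vector, then $\cL(\dot K)=C_i\ge0$. So $\dot K$ is positive
semi-definite and nonzero, and $\partial_i\eta=-\tr(\Sigma\dot K\Sigma)<0$.
\end{proof}

\begin{Remark}
For a single rate, these derivative formulas are in~\cite[Appendix~C]{CBB}.
Regularity is used there to make the matrices $\dot\Sigma$ and $\ddot\Sigma$
definite. For their traces, it is enough that $\dot K\ne0$.
\end{Remark}

\subsection{On the unique minimizer}

We now obtain~\cite[Theorem~1]{CBB}, for all admissible $\epsilon$.

\begin{Theorem}\label{thm:one}
Let Assumption~\ref{asmp} hold, let $\epsilon$ be admissible, and let
$\sigma\ge0$. Then:
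\begin{enumerate}
\item The function $\eta$ is strictly convex on $\Sp[\sigma]$ and has a unique
minimizer there.
\item A point $\gamma^*\in\Sp[\sigma]$ is this minimizer if and only if, for
some $\mu\le0$,
\[
\partial_i\eta(\gamma^*)=\mu\ \text{ when }\gamma_i^*>0,
\qquad
\partial_i\eta(\gamma^*)\ge\mu\ \text{ when }\gamma_i^*=0 .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Item~1 follows from $\eta''>0$ and compactness. By convexity, $\gamma^*$
minimizes $\eta$ on $\Sp[\sigma]$ exactly when it minimizes the linear function
$\gamma\mapsto\eta'(\gamma^*)^\top\gamma$ there. This happens exactly when
$\gamma^*$ is supported on the indices $i$ for which $\partial_i\eta(\gamma^*)$
is smallest. That is the condition in item~2, where we may take
$\mu=\min_i\partial_i\eta(\gamma^*)<0$.
\end{proof}

\section{Monotonicity and Filtration under Weak Coupling}\label{sec:monotone}

In this section, we fix $\sigma_{\max}>0$ and let the capacity $\sigma$ range
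over $[0,\sigma_{\max}]$. For admissible $\epsilon$, let $f(\sigma)$ be the
minimizer of $\eta$ on $\Sp[\sigma]$, and put
$\mu_\sigma:=\min_i\partial_i\eta(f(\sigma))$. Following~\cite{CBB}, we define
\[
\cI_\sigma:=\{i\mid f_i(\sigma)>0\},\qquad
\cJ_\sigma:=\{i\mid\partial_i\eta(f(\sigma))=\mu_\sigma\}.
\]
In words, $\cI_\sigma$ lists the sensors that get more than the minimal rate,
and $\cJ_\sigma$ lists those with the best marginal return.
Theorem~\ref{thm:one} says that $\cI_\sigma\subseteq\cJ_\sigma$. The set of
{\bf breakpoints} is
\[
\cD:=\{\sigma\in[0,\sigma_{\max}]\mid\cI_\sigma\neq\cJ_\sigma\}
\cup\{0,\sigma_{\max}\}.
\]
For $\sigma>0$, the number $\mu_\sigma$ is the only possible multiplier in
Theorem~\ref{thm:one}. For $\sigma=0$, we have chosen the largest one, and this
choice does not affect~$\cD$.

The main result is~\cite[Theorem~2]{CBB}, which we state with the thresholds
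made explicit.

\begin{Theorem}\label{thm:two}
Let Assumption~\ref{asmp} hold. There is an $\epsilon_0>0$, depending on the
system matrices, $r_{\min}$, and $\sigma_{\max}$, such that every
$\epsilon\in[-\epsilon_0,\epsilon_0]$ is admissible and has the following
properties:
\begin{enumerate}
\item The set $\cD$ is finite. If its points are
$0=\sigma_0<\sigma_1<\cdots<\sigma_m=\sigma_{\max}$, then $m\le N$.
\item The map $f$ is continuous, and each of its entries is nondecreasing. It is
continuously differentiable on $(\sigma_{l-1},\sigma_l)$ for $l=1,\ldots,m$.
\item The map $\sigma\mapsto\cI_\sigma$ is a filtration, that is,
$\cI_\sigma\subseteq\cI_{\sigma'}$ whenever $\sigma\le\sigma'$. Moreover,
\[
\varnothing=\cI_{\sigma_0}\subsetneq\cI_{\sigma_1}\subsetneq\cdots
\subsetneq\cI_{\sigma_m},
\qquad\text{and}\qquad
\cI_\sigma=\cI_{\sigma_l}\ \text{ for }\sigma\in(\sigma_{l-1},\sigma_l].
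\]
\item Each sensor $j$ has a threshold $t_j\in\cD$ such that $f_j$ is zero on
$[0,t_j]$ and strictly increasing on $[t_j,\sigma_{\max}]$.
\end{enumerate}
\end{Theorem}

We first prove a comparison inequality and then deduce the theorem from it.

\subsection{On comparing two optimal allocations}

Weak coupling is used only through the following bounds.

\begin{lem}\label{lem:weak}
There are $a,\epsilon_0>0$ such that, if $|\epsilon|\le\epsilon_0$, then
$\epsilon$ is admissible and, for every $\gamma\in\Ch[\sigma_{\max}]$, the
entries $h_{ij}$ of $\eta''(\gamma)$ satisfy
\begin{equation}\label{eq:bounds}
h_{ii}\ge a,\qquad |h_{ij}|\le\frac{a}{4N}\quad(i\neq j).
\end{equation}
\end{lem}

\begin{proof}
Let $\epsilon=0$. By the uniqueness in F1, $\Sigma$ is the block diagonal matrix
formed by the solutions for the $N$ subsystems. Its $i$-th block depends on
$\gamma_i$ alone, so $\eta''$ is diagonal. By Proposition~\ref{pro:hessian} and
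compactness, the diagonal entries have a lower bound $2a>0$ on
$\Ch[\sigma_{\max}]$. The lemma follows because $\eta''$ is uniformly continuous
on the compact set $\Ch[\sigma_{\max}]\times[-\delta,\delta]$, which lies in
$\Omega$ for small $\delta>0$.
\end{proof}

From now on, $|\epsilon|\le\epsilon_0$. Given
$\sigma,\sigma'\in[0,\sigma_{\max}]$, put
\[
d:=f(\sigma')-f(\sigma),\qquad
H=(h_{ij}):=\int_0^1\eta''(f(\sigma)+td)\,dt .
\]
The segment of integration lies in $\Ch[\sigma_{\max}]$. Hence $H$ is positive
definite and satisfies~\eqref{eq:bounds}. Also,
\begin{equation}\label{eq:secant}
Hd=\eta'(f(\sigma'))-\eta'(f(\sigma)),\qquad \sum_kd_k=\sigma'-\sigma .
\end{equation}

We now come to the key step. Examining an extreme coordinate of an increment is
a classical device for diagonally dominant matrices; see~\cite{MoRh} for related
two-point arguments for nonlinear maps.

\begin{pro}\label{pro:compare}
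If $0\le\sigma<\sigma'\le\sigma_{\max}$ and $j\in\cJ_\sigma$, then
$f_j(\sigma')>f_j(\sigma)$.
\end{pro}

\begin{proof}
Let $d_i$ be a largest entry of $d$. The entries have a positive sum, so $d_i>0$
and
\begin{equation}\label{eq:norm}
\|d\|_1=2\sum_k\max\{d_k,0\}-\sum_kd_k\le 2Nd_i-(\sigma'-\sigma).
\end{equation}
Since $f_i(\sigma')\ge d_i>0$, we have $i\in\cJ_{\sigma'}$. Together with
$j\in\cJ_\sigma$, this gives
\[
\partial_j\eta(f(\sigma'))\ge\partial_i\eta(f(\sigma')),\qquad
\partial_j\eta(f(\sigma))\le\partial_i\eta(f(\sigma)).
\]
Subtracting and using~\eqref{eq:secant}, we get $(Hd)_j\ge(Hd)_i$.
By~\eqref{eq:bounds}, each $(Hd)_k$ differs from $h_{kk}d_k$ by at most
$\frac{a}{4N}\|d\|_1$. Therefore, by $h_{ii}\ge a$ and~\eqref{eq:norm},
\[
h_{jj}d_j\ \ge\ h_{ii}d_i-\frac{a}{2N}\|d\|_1
\ \ge\ \frac{a}{2N}(\sigma'-\sigma)\ >\ 0 .
\]
As $h_{jj}>0$, we conclude that $d_j>0$.
\end{proof}

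\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
\emph{Monotonicity and continuity.}
Let $\sigma<\sigma'$. If $j\in\cJ_\sigma$, then $f_j(\sigma)<f_j(\sigma')$ by
Proposition~\ref{pro:compare}. Otherwise, $f_j(\sigma)=0\le f_j(\sigma')$. So
every entry of $f$ is nondecreasing. Consequently,
$\|f(\sigma')-f(\sigma)\|_1=\sigma'-\sigma$, and $f$ is continuous.
Proposition~\ref{pro:compare} also yields
\begin{equation}\label{eq:chain}
\cI_\sigma\subseteq\cJ_\sigma\subseteq\cI_{\sigma'}\qquad
\text{whenever }\sigma<\sigma' .
\end{equation}

\emph{Breakpoints.}
By~\eqref{eq:chain}, the sets $\cJ_\sigma\setminus\cI_\sigma$ for different
$\sigma$ are disjoint subsets of $\{1,\ldots,N\}$. So at most $N$ of them are
nonempty. One of these is $\cJ_0\setminus\cI_0=\cJ_0$. Hence $|\cD|\le N+1$,
which is item~1.

\emph{Thresholds.}
Let $t_j$ be the largest zero of $f_j$. It exists because $f_j$ is continuous
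and $f_j(0)=0$. By monotonicity,
\begin{equation}\label{eq:support}
\cI_\sigma=\{j\mid t_j<\sigma\}.
\end{equation}
If $t_j=\sigma_{\max}$, item~4 is immediate. Otherwise, $j\in\cJ_\sigma$ for all
$\sigma\in(t_j,\sigma_{\max}]$. Letting $\sigma\downarrow t_j$ in the
inequalities $\partial_j\eta(f(\sigma))\le\partial_k\eta(f(\sigma))$ gives
$j\in\cJ_{t_j}$. As $j\notin\cI_{t_j}$, we have $t_j\in\cD$. By
Proposition~\ref{pro:compare}, $f_j$ is strictly increasing on
$[t_j,\sigma_{\max}]$. This proves item~4.

\emph{Filtration.}
The sets $\cI_\sigma$ are nested by~\eqref{eq:chain}. No threshold lies in
$(\sigma_{l-1},\sigma_l)$, so by~\eqref{eq:support} they are constant on
$(\sigma_{l-1},\sigma_l]$. Moreover,
$\cI_{\sigma_{l-1}}\subsetneq\cJ_{\sigma_{l-1}}\subseteq\cI_{\sigma_l}$. Here
the first inclusion is strict by the definition of $\cD$ if $l\ge2$, and because
$\cI_0=\varnothing$ if $l=1$. This proves item~3.

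\emph{Differentiability.}
Let $\Lambda:=\cI_{\sigma_l}\neq\varnothing$, and let the subscript $\Lambda$
denote the corresponding subvector or principal submatrix. Take distinct
$\sigma,\sigma'\in(\sigma_{l-1},\sigma_l)$. Both $f(\sigma)$ and $f(\sigma')$
have support $\Lambda$. So $d$ vanishes outside $\Lambda$, and~\eqref{eq:secant}
gives $H_\Lambda d_\Lambda=(\mu_{\sigma'}-\mu_\sigma)\one$ and
$\one^\top d_\Lambda=\sigma'-\sigma$. Since $H_\Lambda>0$, it follows that
\[
\frac{f_\Lambda(\sigma')-f_\Lambda(\sigma)}{\sigma'-\sigma}
=\frac{H_\Lambda^{-1}\one}{\one^\top H_\Lambda^{-1}\one}.
\]
As $\sigma'\to\sigma$, the continuity of $f$ gives
$H_\Lambda\to M(\sigma):=\eta''(f(\sigma))_\Lambda>0$. Hence $f_\Lambda$ has the
derivative $M(\sigma)^{-1}\one/(\one^\top M(\sigma)^{-1}\one)$, which is
continuous in $\sigma$. The other entries of $f$ vanish on
$(\sigma_{l-1},\sigma_l)$. This establishes the rest of item~2.
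\end{proof}

\section{Conclusions}

We have reproved both theorems of~\cite{CBB} for observable subsystems with
nondegenerate process noise, without the regularity condition. Strict convexity
comes from two differentiations of the Riccati equation and holds whenever the
coupled network is observable. For weak coupling and a bounded range of
capacities, the structure of the optimal allocation comes from comparing two
minimizers. This second step makes no use of the Riccati equation. It applies to
any twice continuously differentiable cost whose Hessian is positive definite
and satisfies~\eqref{eq:bounds} on $\Ch[\sigma_{\max}]$.

\end{document}
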